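# UCB-GS IS TURING COMPLETE: SELECTION AND REGRET IN CENTRALIZED MATCHING MARKETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a centralized bandit matching market, the policy UCB-GS applies Gale–Shapley in every round to the players' upper confidence bound rankings. It selects a stable matching in all but $O(\log T)$ of $T$ rounds in expectation, and increasingly refined bounds estimate its regret. We ask which stable matching it selects and how large its regret actually is. Neither question has an algorithmic answer, because UCB-GS is Turing complete under independent Bernoulli rewards. On one fixed preference profile, suitable rational means make UCB-GS follow, with high probability, any computable itinerary through a family of stable matchings. In particular, it can alternate between stable matchings forever, and it is undecidable whether it learns the player-optimal one. On the same profile, no algorithm can distinguish expected stable regret eventually above $H\log T$ from regret eventually below $-H\log T$, however large $H$ is. Hence no computable sequence of regret bounds is tight on all markets, even up to a constant factor.

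## 1 INTRODUCTION

In a two-sided matching market, the standard requirement on an outcome is stability: no two participants should prefer each other to their partners (Gale & Shapley, 1962). A market usually has several stable matchings, and the choice among them matters to its participants. With known preferences, the Gale–Shapley (GS) algorithm makes this choice in favor of the proposing side.

Liu et al. (2020) introduced a model in which the proposers, called players, learn their preferences over arms from bandit feedback. Their policy UCB-GS runs GS on the players' upper confidence bound (UCB) rankings. It selects an unstable matching only $O(\log T)$ times in expectation, which gives logarithmic player-pessimal stable regret. They also showed that it can remain at a stable matching other than the player-optimal one. Their results leave open whether it always settles, and where.

Later work has tried to determine the regret more precisely. Kong et al. (2024) improved the bound under a condition on preferences. Anonymous (2026) replaced the bound $\Lambda$ of Liu et al. by two linear programs, obtaining $R\le\Psi\le\Gamma\le\Lambda$ in every market, and showed that each refinement is tight on a market family. For a single player the exact coefficient of $\log T$ is known. One may therefore hope that further refinements capture the regret of UCB-GS on every market.

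We show that this is impossible, and that the long-run matching cannot be predicted either. Our contributions are as follows.

1. We prove that UCB-GS simulates a universal machine on a fixed preference profile, with the program encoded in the mean rewards. The machine's output is the stable matching being played (Theorem 1).
2. We deduce that UCB-GS need not converge, that its limit is undecidable, and that its convergence is undecidable even with a halting oracle (Corollary 2).
3. We prove that the sign of the asymptotic expected regret is undecidable, with an arbitrarily large margin (Theorem 3). This rules out every computable continuation of the chain above to a tight bound (Corollary 4).

The policy and the model are unchanged. Preferences are complete and strict, every reward is random, and ties between indices may be broken arbitrarily.

**Table 1: Results on the long-run behavior of UCB policies.**

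| | Setting | Conclusion |
|---|---|---|
| Fan & Glynn (2022) | One player | Explicit coefficient of $\log T$ |
| Liu et al. (2020) | UCB-GS | $O(\log T)$ unstable rounds; the player-optimal matching can be missed |
| Anonymous (2026) | UCB-GS | Linear programming bounds, tight on two families |
| This work | UCB-GS, fixed profile | Any computable itinerary occurs; no computable bound is tight |

## 2 RELATED WORK

For one player, UCB has asymptotically deterministic observation counts (Fan & Glynn, 2022; Khamaru & Zhang, 2024). In matching markets, Basu (2025) gives instance-dependent lower bounds. Xu et al. (2026) characterize the attainable regret coefficients under serial dictatorship when players have distinct first choices. These two works concern the best possible policy, whereas we study UCB-GS itself.

Andrade et al. (2023) prove that replicator dynamics in matrix games is Turing complete. Their dynamics is deterministic and continuous in time, and they leave its discrete analogue open. Undecidability is also known for piecewise-constant flows (Asarin et al., 1995) and queueing networks (Gamarnik & Katz, 2009). Persistent noise generally destroys the universality of bounded analog systems (Maass & Orponen, 1998). Our simulation survives because its stored quantities grow faster than their sampling errors.

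We borrow three ideas. Encoding a machine in a piecewise-linear recurrence is standard (Siegelmann & Sontag, 1995). Building circuits from stable matching instances goes back to Mayr & Subramanian (1992). Our output device adapts Example 6 of Liu et al. (2020), in which one player is an interrupter in the sense of Kesten (2010).

## 3 PRELIMINARIES

**Problem setting.** There are $N$ players and $N$ arms. Each pair $(p,a)$ has an independent sequence of i.i.d. Bernoulli rewards with mean $\mu_{p,a}\in(0,1)$, and its next reward is revealed whenever the pair is matched. A player's means are distinct and determine its ranking of the arms. Each arm has a known strict ranking of the players. The rankings of both sides form the *profile*.

A triplet $(p,a,a')$ *blocks* a matching if $p$ holds $a'$, its *gap* $\mu_{p,a}-\mu_{p,a'}$ is positive, and $a$ prefers $p$ to its holder. A matching with no blocking triplet is stable. Let $m_t$ be the matching in round $t$ and $\underline m$ the player-pessimal stable matching. The *realized regret* of $p$ is $\sum_{t\le T}(\mu_{p,\underline m(p)}-\mu_{p,m_t(p)})$, and $R_p(T)$ is its expectation.

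**UCB-GS.** Write $L=L(t)=\frac32\log t$. Let $N_{p,a}$ and $\widehat\mu_{p,a}$ be the observation count and empirical mean before round $t$. Each player ranks the arms by
$$U_{p,a}=\widehat\mu_{p,a}+\sqrt{L/N_{p,a}},$$
which is $+\infty$ for an unobserved pair. The platform runs player-proposing GS on these rankings. Thus, if $(p,a,a')$ blocks $m_t$, then $U_{p,a'}\ge U_{p,a}$.

We use the following classical facts, which also hold for incomplete lists (Gusfield & Irving, 1989, Chapter 1). The outcome of GS does not depend on the order of proposals. It is the best stable matching for every player and the worst for every arm. All stable matchings match the same participants.

**Programs.** A *program* is a Turing machine that prints a nonempty finite or infinite sequence $x_1,x_2,\ldots\in\{0,1\}^d$. A *two-counter machine* has finitely many states and two nonnegative integer counters. Each state tests one counter for zero and accordingly follows one of two transitions, which changes each counter by at most one. By duplicating states, we assume that the two transitions lead to different states.

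Two-counter machines simulate Turing machines step by step (Minsky, 1967, Chapter 14). Apply this to a universal machine that keeps the last printed symbol in its finite control. We obtain a fixed, never-stopping two-counter machine $\mathcal U$ with states labeled by $\{0,1\}^d$. From any program one can compute $n_0$ such that, started with counters $(n_0,0)$, the labels of $\mathcal U$ form an initial block followed by one nonempty block for each of $x_1,x_2,\ldots$. The last block is infinite if the sequence is finite.

## 4 LONG-RUN BEHAVIOR OF UCB-GS

### 4.1 Selection Among Stable Matchings

**Theorem 1.** *For every $d\ge1$ there is a profile with distinct stable matchings $m^x$, $x\in\{0,1\}^d$, of which $m^0$ is player-optimal, with the following property. From a program and a rational $\delta>0$, one can compute rational means inducing this profile such that, under any tie-breaking rule, the following holds with probability at least $1-\delta$.*

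*There are successive disjoint intervals of rounds $I_1,I_2,\ldots$, one for each printed symbol. Each contains an interval $[s,s^2]$, and the last is unbounded if the sequence is finite. Outside a set of rounds with $O(\log T)$ elements up to $T$:*

1. *$m_t=m^{x_j}$ for $t\in I_j$.*
2. *Between $I_j$ and $I_{j+1}$, $m_t=m^x$ for some $x$ that agrees with $x_j$ and $x_{j+1}$ wherever they agree.*

**Corollary 2.** *On the profile for $d=1$, the following hold, with each described behavior occurring with probability at least $0.99$.*

1. *For some means, the empirical frequencies of $m^0$ and $m^1$ both have upper limit $1$ and lower limit $0$.*
2. *No algorithm distinguishes means for which $m^0$ is selected in all but $O(\log T)$ rounds from means for which $m^1$ is.*
3. *No algorithm, even with a halting oracle, distinguishes means for which the empirical frequencies converge from means for which they do not.*

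*Proof.* For (1), print $0,1,0,1,\ldots$. For (2), print $0$, run a given Turing machine, and print $1$ if it halts. For (3), print $0$, and print the opposite of the last bit whenever a given machine is found to halt on a new input. Whether a machine halts on only finitely many inputs is $\Sigma_2^0$-complete (Soare, 1987, Chapter IV), so a halting oracle does not decide it. □

### 4.2 Regret Bounds

**Theorem 3.** *The profile of Theorem 1 has a target player $p^\star$ who holds the same arm in all stable matchings. Given also an integer $H\ge1$, the means can be computed so that the following hold. If the first coordinate of the printed symbols is eventually $0$, then*
$$\limsup_{T\to\infty}R_{p^\star}(T)/\log T\le-H.$$
*If it is eventually $1$, then*
$$\liminf_{T\to\infty}R_{p^\star}(T)/\log T\ge H.$$
*For a finite sequence, "eventually" refers to its last symbol.*

**Corollary 4.** *Let $\rho(\mu)=\limsup_T R_{p^\star}(T)/\log T$ for rational means $\mu$ inducing this profile. Let $F_1,F_2,\ldots$ be uniformly computable rational-valued functions with $\rho\le F_j$ for all $j$. For every $H\geq1$ there is $\mu$ with $\rho(\mu)\le-H$ and $F_j(\mu)\ge H$ for all $j$.*

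*Proof.* Use the program from Corollary 2(2). If the given machine halts, every $F_j$ is at least $H$. If it does not, then $\rho\le-H$. Were the claim false, searching for $j$ with $F_j<H$ would recognize exactly the machines that do not halt. □

This applies in particular to the coefficients of $\log T$ in $\Lambda$, $\Gamma$, $\Psi$, and any effective hierarchy of further linear programs.

We prove both theorems by simulating $\mathcal U$ with a network of counts (Section 5) and realizing that network in a market (Section 6). Appendix D combines the two steps.

## 5 COUNT NETWORKS

A *network* has finitely many *gates*. Gate $i$ has a count $y_i(\tau)$ and a *goal*
$$\ell_i=b_i\tau+\sum_{j\ne i}w_{ij}y_j,\qquad b_i\in\mathbb Q,\ w_{ij}\in\mathbb Z,$$
with at least one nonzero weight. Ideally, an enabled count rises at unit speed while it is below its goal.

Each gate is *free* or has *mode* $+$ or $-$. One free gate $\omega$, whose goal involves only free gates, controls the two modes. Another free gate, the *timer*, has no goal and serves to start the network. There are $d$ designated output gates.

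The market will need a separate copy of a gate for each use. Expand each $w_{ij}y_j$ into $|w_{ij}|$ *terms* $\pm y_j$, and give each term its own copy of $j$. Give each output gate one more copy, whose count is the *output count*. Give each copy of a gate with a mode its own copy of $\omega$, called its *switch*. Each copy $g$ has its own count $y_g$, and goals are evaluated with these counts. All copies of a gate therefore have the same goal.

Put $e(\tau)=C\tau^{2/3}$. A copy $g$ of gate $i$ is *high* if its *deficit* $\ell_i-y_g$ exceeds $e(\tau)$, and *low* if its deficit is below $-e(\tau)$. Free copies are always *enabled*. A copy of mode $+$ is enabled when its switch is high and *disabled* when its switch is low. For mode $-$ these are reversed.

**Definition 5.** Nondecreasing counts on $\tau\ge1$ with $0\le y_g(1)\le C$ form a *$(C,\tau_*)$-run* if, for all $1\le\alpha\le\beta$:

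- **(R1)** $y_g(\beta)-y_g(\alpha)\le\beta-\alpha+e(\beta)$.
- **(R2)** If $g$ is enabled and high throughout $[\alpha,\beta)$, then $y_g(\beta)-y_g(\alpha)\ge\beta-\alpha-e(\beta)$.
- **(R3)** If $g$ is disabled or low at each point of $[\alpha,\beta)$, then $y_g(\beta)=y_g(\alpha)$.
- **(R4)** A timer copy satisfies $y_g(\tau)\le\tau/2+e(\tau)$ for $\tau\le\tau_*$, and satisfies the inequality in (R2) for $\alpha\ge6\tau_*$.

**Proposition 6.** *There is a network, in which only one coefficient $b_i\in[-1,0]$ depends on $n_0$, with the following property. If $\tau_*$ exceeds a computable function of $C$ and $n_0$, every $(C,\tau_*)$-run has times $\tau_*<\tau_1<\tau_2<\cdots$ with*
$$2^{16}\le\tau_{r+1}/\tau_r\le2^{17}$$
*such that the $i$-th output count is $|E_i\cap[0,\tau]|+O(\tau^{2/3})$. Here $E_i$ is the union of the intervals $[\tau_{2k},\tau_{2k+1}]$, $k\ge1$, for which the label of $\mathcal U$ after $k-1$ steps has $i$-th coordinate $0$.*

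Three gates form an oscillator whose phases grow geometrically. The machine makes one step per period and stores its counters as ratios of growing quantities, so the relative errors are summable. Appendix C gives the proof.

## 6 MARKET CONSTRUCTION

Every player has a *home* arm. It may also have *lures*, which are better than home, a *trial* arm, which is slightly worse, and a *next* arm, which is much worse. Lures, home, and trial arm are its *upper* arms. A player is *eager* when it ranks its trial arm above its home. We first specify the top of each arm's ranking, which we call its *list*.

### 6.1 Rows, Traps, and Probes

**Rows.** Each gate has a row of arms $B_0,A_1,B_1,\ldots,A_k,B_k,A_{k+1}$. These are the homes of $z_0,v_1,z_1,\ldots,v_k,z_k,v_{k+1}$, respectively. We call $z_0$ the *head* and $v_{k+1}$ the *tail*.

For $1\le g\le k$, *unit* $g$ consists of $v_g,z_g,A_g,B_g$. There is one unit for each copy of the gate, with unused units added so that $k$ is even and positive. The trial arm of $v_g$ is $B_g$, and that of $z_g$ is $A_g$. For $0\le g\le k$, the next arm of $z_g$ is $A_{g+1}$. The lists are
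$$A_g: z_{g-1}\succ v_g\succ z_g,\qquad B_g: v_g\succ z_g,\qquad B_0:z_0,\qquad A_{k+1}:z_k\succ v_{k+1}.$$

**Traps.** Each output has a *trap*, which is a modified row with $k=1$ and is not regarded as containing a unit. In a trap, $z_1$ has no trial arm and $v_2$ has next arm $B_1$. The modified lists are
$$A_1:z_0\succ v_1,\qquad B_1:v_2\succ v_1\succ z_1.$$
The matching $m^x$ sends everyone home, except that $z_1$ and $v_2$ exchange homes in each trap $i$ with $x(i)=1$.

**Probes.** Each term of $\ell_i$ gives row $i$ a *clock*. This is a new player with a new home, whose trial arm is $B_0$ of that row. The clocks are listed above $z_0$ in a fixed order. A trap has one clock, for the positive term given by its output count.

Let $g$ be the unit of the term's copy. If that copy is free, the clock's home is the lure of $v_g$. Otherwise, let $g'$ be the unit of its switch. The clock's home is then the lure of $v_{g'}$, and the lure of $v_g$ is $B_{g'}$ for mode $+$ and $A_{g'}$ for mode $-$.

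These one or two units form the clock's *probe*. They never lie in the clock's own row. The *ends* of the probe are $A_g$, $B_g$, and the remaining arm of $g'$, if any. For a positive term, $B_g$ is a lure of the tail of the clock's row, and the other ends are lures of its head. For a negative term, head and tail exchange roles.

The target $p^\star$ is inserted into the probe of the first trap. There $B_g$ is instead the lure of $p^\star$, and the home of $p^\star$ is the lure of the tail. Every arm is a lure of at most one player, whom we append to its list.

### 6.2 Completing the Profile

In a complete market, players also explore arms that play no part in the construction. We add one player $q$, the *sweeper*, whose exploration makes this happen in harmless rounds.

Arrange the arms introduced so far in a sequence, and associate one player with each. Begin with the target's home, associated with the target. Continue with one block for each row or trap, placing the timer's row last.

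| Block | Arms in order | Associated players |
|---|---|---|
| Row | $B_k,A_{k+1},B_{k-1},A_k,\ldots,B_0,A_1$, clock homes | $v_{k+1},z_k,v_k,z_{k-1},\ldots,v_1,z_0$, the clocks |
| Trap | $B_0,A_1,B_1,A_2$, clock home | $v_1,z_0,v_2,z_1$, the clock |

Clocks appear in increasing order of priority at $B_0$. Before each arm, insert the home of a new *idle* player, associated with that home. This gives the *regular* arms $c_1,\ldots,c_{N-1}$ and the associated regular players $p_1,\ldots,p_{N-1}$.

The sweeper $q=p_0$ has a new home $c_N=O$ and trial arm $c_1$. For $r\ge1$, call $c_{r+1}$ the *shelter* of $p_r$. Put $p_{r-1}$ at the top of the list of each regular arm $c_r$. We say that $c_r$ is *closed* once $p_{r-1}$ proposes to it.

Each regular arm ranks its listed players first, then $q$ if not already listed, and then everyone else. The arm $O$ ranks $q$ first and $p_{N-1}$ last.

### 6.3 Mean Rewards

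Let $\varepsilon\le2^{-20}$ and $\eta\le 2^{-20}$ be positive rationals. Large integers $C_2,C_3$, depending only on the profile, are fixed in Appendix B.2.

| Arm | Mean |
|---|---|
| Lure | distinct constants in $[3/4,7/8]$; $3/4$ for the target |
| Home | $1/2$ |
| Trial arm of *rate* $\lambda$ | $1/2-\varepsilon/\sqrt\lambda$ |
| Next arm | $1/4$ |
| Shelter | $1/8$; $1/2-\varepsilon$ for the target |
| $O$, for $p_1,\ldots,p_{N-2}$ | shelter mean minus $\varepsilon/C_2$ |
| Any other arm | distinct constants in $(0,1/16)$; in $[3/4,7/8]$ for $q$ |

Clocks have rate $1$, the sweeper has rate $C_3^2$, and the player $v_1$ of a trap has rate $2^{-24}$. In row $i$, the players $v_g$ and $z_g$ have rates
$$\lambda_i^v=\Big(M+\frac{n_i^--b_i}{4M}\Big)^2,\qquad \lambda_i^z=\Big(M-\frac{n_i^--b_i}{4M}\Big)^2,$$
where $n_i^-$ is the number of negative terms of $\ell_i$. Thus $\lambda_i^v-\lambda_i^z=n_i^--b_i$. The integer $M$ is chosen, independently of $n_0$, so that both rates exceed the number of clocks.

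Timer units are exceptions. There $v_g$ has means $1-\eta$, $1-2\eta$, and $1-102\eta$ for its lure, $A_g$, and $B_g$. The player $z_g$ has means $1-\eta$ and $1-2\eta$ for $B_g$ and $A_g$.

The profile does not depend on $n_0,\varepsilon,\eta$. Each $m^x$ is stable, since every arm that a player prefers to its assignment holds someone of higher priority. By Lemma 8(1) below, $m^0$ is player-optimal.

### 6.4 How the Market Computes

Measure time by $\tau=\tau(t)=L/\varepsilon^2$. A player of rate $\lambda$ is eager roughly when its trial count is below $\lambda\tau$. Hence each clock takes $B_0$, or *ticks*, about once per unit of time.

A tick vacates the clock's home, and the first unit of its probe is *read*. This means that $v_g$ takes its lure and $z_g$ takes whichever of $A_g,B_g$ it ranks higher. The read is *positive* if $z_g$ takes $A_g$. The other arm becomes vacant. If it is the lure of a second unit, that unit is read. If it is the target's lure, the target takes it.

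The vacancy ends at a lure of the head or the tail of the clock's row. In the first case the head takes it. In the second case the tail takes it, and the row's other players move one arm to the right, $z_g$ to $A_{g+1}$ and $v_g$ to $B_g$. We call this a *write*.

A write gives $v_g$ an observation that it would otherwise have obtained by exchanging homes with $z_g$. It therefore deprives every $z_g$ in the row of one observation of $A_g$, which raises their common goal by one.

**Proposition 7.** *From $n_0,\varepsilon,\delta$ one can compute $t_0,C,\eta_0$ such that, for $\eta\le\eta_0$, the following hold with probability at least $1-\delta$.*

1. *Let $y_g(\tau)$ count the positive reads of unit $g$ in rounds $t\ge t_0$ with $\tau(t)<\tau$. These counts form a $(C,\tau_*)$-run with $\tau_*=\tau(\eta^{-1/2})$.*
2. *In all but $O(\log T)$ rounds up to $T$, $m_t=m^x$ for some $x$. Here $x(i)=1$ if the $i$-th output count is below $2^{-25}\tau$, and $x(i)=0$ if it exceeds $2^{-23}\tau$.*
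3. *For large $t$, the target's realized regret plus one quarter of the first output count lies in $[\varepsilon\tau,\,3\varepsilon C_3^2\tau]$.*

Appendices A and B give the proof.

## 7 CONCLUSION

UCB-GS plays stable matchings almost all the time, but its choice among them can carry out any computation. Its convergence, its limit, and the sign of its asymptotic regret are all undecidable on a single profile.

These are worst-case asymptotic results. The profile is large, the gaps are small, and step $k$ of the machine occurs at a time doubly exponential in $k$. Our profile also has several stable matchings. It remains open whether the regret coefficient of UCB-GS is computable when the stable matching is unique.

## A GALE–SHAPLEY IN ONE ROUND

The clocks and the sweeper are the *sources*. Call the players' rankings *orderly* if the following hold:

- Each regular player ranks its upper arms above its next arm, and all of these above its shelter and $O$.
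- The sweeper ranks $O$ and $c_1$ below all other arms.

A regular player may rank its remaining arms anywhere. The true rankings are orderly and make nobody eager.

**Lemma 8.** *Suppose the rankings are orderly and at most one source is eager.*

1. *If no source is eager, everyone is at home, with two exceptions. In each unit with $v_g$ eager, $v_g$ and $z_g$ exchange homes. In each trap with $v_1$ eager, $z_1$ and $v_2$ exchange homes.*
2. *Suppose a clock is eager, and the target and each $v_g$ in a probe rank their lure first among their upper arms. Then the clock ticks as described in Section 6.4. All other players are placed as in (1).*
3. *Suppose $q$ is eager, and let $p_r$ be the first regular player that ranks $O$ at least as high as its shelter. Then $p_{s-1}$ receives $c_s$ for $s\le r$, and $p_r$ receives $O$. Nobody receives a lure, and no clock or trap player receives a trial arm. Each unit is either placed as in (1) or* swept*, meaning that $v_g$ does not receive $B_g$ and $z_g$ receives neither $A_g$ nor $B_g$.*

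*Proof.* **The reduced market.** First omit $q$ and $O$, and let regular players propose only to upper and next arms. Process clocks and idle players, then units (each switch before the unit it controls), then the target, and finally the remaining players, with heads last.

If the lure of $v_g$ is occupied, it rejects $v_g$. Then $v_g$ takes its preferred arm among $A_g,B_g$, and $z_g$ takes the other. If the lure is vacant, the unit is read.

In a trap whose tail has no vacant lure, an eager $v_1$ displaces $z_1$ from $B_1$. Then $z_1$ displaces $v_2$ from $A_2$, and $v_2$ displaces $v_1$, who goes home.

An eager clock displaces the head, who takes the vacant arm if it is one of its lures. Otherwise the head takes $A_1$. Whenever $z_{g-1}$ takes $A_g$, the player $v_g$ ends at $B_g$ and $z_g$ moves to $A_{g+1}$. The tail ends at its vacant lure. This does not disturb the probe, which lies in other rows. In all cases we obtain a perfect matching $m$ of the stated form.

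**The full market.** Now use the given rankings, cutting each regular player's just before the first of its shelter and $O$, and the sweeper's before $O$ and $c_1$. The added pairs involve only unlisted players, so $m$ remains stable.

Hence the GS outcome $m'$ matches every regular player and leaves $q$ unmatched. So every $c_r$ with $2\le r<N$ holds a listed player, which forces the idle player $p_1$ to hold $c_1$. Thus $m'$ is a stable matching of the reduced market. Player-optimality in both markets gives $m'=m$.

This run is an initial segment of GS on the uncut rankings. It continues with a proposal by $q$, and regular arms reject all later proposals by unlisted players. If $q$ proposes to $O$, the run ends, proving (1) and (2).

**The sweep.** Otherwise $q$ closes $c_1$. We check that, after $c_1,\ldots,c_{r-1}$ are closed, closing $c_r$ leaves $p_r$ rejected by all its upper and next arms. All lures are held by players of higher priority.

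- The claim is immediate for idle players and the target. It holds for a clock because its $B_0$ is already closed.
- In a row, closing $B_g$ sends $z_g$ to $A_{g+1}$, since $v_g$, if $g\ge1$, takes or keeps $A_g$. This displaces $v_{g+1}$, whose trial arm, if any, is closed. Closing $A_{g+1}$ then displaces $z_g$.
- In a trap, closing $B_0$ leaves $z_0,v_2,z_1$ at $A_1,B_1,A_2$ and leaves $v_1$ without an arm. The next three closures in the block displace $z_0,v_2,z_1$.

So each $p_r$ in turn closes $c_{r+1}$ or ends the run at $O$. A unit is unchanged until its $B_g$ is closed, and is swept afterwards. This proves (3). □

The next lemma excludes a deadlock among several eager clocks.

**Lemma 9.** *If the rankings are orderly, $q$ receives $O$, and some clock is eager, then some eager clock receives its trial arm.*

*Proof.* The sweeper never proposes to $c_1$ and is rejected by all other regular arms. Hence neither $c_1$ nor $c_2$ is closed, $p_1$ holds $c_1$, and every regular arm holds a listed player.

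A player proposes to its shelter only after all its upper and next arms reject it. An idle player, a clock, or the target is rejected by its home only if that home is closed. In particular, the first arm of the first block is not closed.

Suppose the first arm of a block is not closed. We claim that its $B_0$ is not closed, which is trivial for a trap. In a row, closure of $B_{g-1}$ requires that $z_g$ proposed to its shelter, so $A_{g+1}$ was closed. This requires that $v_{g+1}$ proposed to its shelter, so $B_{g+1}$ was closed if $g<k$. Since $k$ is even, closure of $B_0$ implies closure of $B_k$, proving the claim.

The block's last clock therefore cannot be rejected by $B_0$, and the first arm of the next block is not closed. Every block except the last has a clock. By induction, no $B_0$ is closed.

Let $u$ be the eager clock of highest priority in some row or trap. It proposes to $B_0$. If it is rejected, this is in favor of a later clock that is not eager, whose home must already have been closed. Then the preceding clock had already proposed to its shelter, so its home had been closed, and so on back to $u$. Thus $u$ proposed to its shelter before $B_0$ rejected it, a contradiction. □

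## B PROOF OF PROPOSITION 7

Unless stated otherwise, constants may depend on $n_0,\varepsilon,\delta$, but not on $\eta$. Statements about round $t$ hold for $t\ge t_0$, where $t_0$ is enlarged finitely many times, independently of $\eta$. All constants come from explicit inequalities and are computable.

### B.1 Three Events

We work on the intersection of three events, each of probability at least $1-\delta/3$. They depend only on the reward sequences, so tie-breaking plays no role.

**Concentration.** On the first event, for every pair and every $n$, the mean of the first $n$ rewards is within $\sqrt{\log(\kappa n)/n}$ of $\mu_{p,a}$. By Hoeffding's inequality this fails with probability at most $4N^2/\kappa^2$, and we choose $\kappa$ accordingly. For $t\ge\kappa^{100}$ and $n\le t$ we have $\log(\kappa n)\le(5/6)^2L$. Hence
$$\mu_{p,a}+\tfrac16\sqrt{L/N_{p,a}}\le U_{p,a}\le\mu_{p,a}+2\sqrt{L/N_{p,a}}.\tag{1}$$

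If a triplet $(p,a,a')$ with gap $\gamma$ blocks $m_t$, then (1) gives $N_{p,a'}\le4L/\gamma^2$, and this count increases. As in Liu et al. (2020), the triplet therefore blocks at most $5L/\gamma^2$ matchings up to round $t$.

Next, consider a player with home mean $1/2$, home count at least $t/2$, and a trial arm of rate $\lambda$ and count $n$. Then
$$n<\lambda\tau-\tau^{2/3}\ \Rightarrow\ \text{eager},\qquad n>\lambda\tau+\tau^{2/3}\ \Rightarrow\ \text{not eager}.\tag{2}$$
Indeed, its home index is $1/2+O(\sqrt{L/t})$. The case $n>4\lambda\tau$ follows from (1). Otherwise its trial index exceeds the trial mean by
$$\frac{\varepsilon}{\sqrt\lambda}\sqrt{\frac{\lambda\tau}{n}}\Big(1+O\big(\sqrt{\log L/L}\big)\Big),$$
and the relative error is $o(\tau^{-1/3})$.

**No simultaneous near ties.** For a source, let $\bar h_m$ and $\bar a_n$ be the means of its first $m$ home rewards and first $n$ trial rewards. Call it *critical* at $s$ if, for some $1\le n\le L(s)^2$ and $s-L(s)^2\le m\le s$,
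$$\big|\bar a_n+\sqrt{L(s)/n}-\bar h_m-\sqrt{L(s)/m}\big|\le s^{-0.9}.$$
Let $\pi_s$ be the probability of this event. Take $s\in[S,2S]$, and let $\widetilde O$ hide powers of $\log S$.

Condition on the trial rewards. For each $(n,m)$, the binomial variable $m\bar h_m$ must lie in an interval of length at most $2s^{0.1}$. Its point probabilities are at most $m^{-1/2}$. So the conditional probability of being critical is $\widetilde O(S^{-0.4})$.

By Hoeffding's inequality, that probability is $O(S^{-2})$ unless $|\bar a_n+\sqrt{L(s)/n}-1/2|\le S^{-0.45}$ for some admissible $n$. Since $\sqrt{L(s)/n}$ grows by $\Omega(1/(S\log^2S))$ per round, this holds for only $\widetilde O(S^{0.55})$ values of $s$. Thus $\sum_s\pi_s=\widetilde O(S^{0.15})$.

Different sources have independent rewards. The probability that two given sources are critical at a common $s\in[S,2S]$ is therefore at most
$$\sum_s\pi_s\pi'_s=\widetilde O(S^{-0.25}).$$
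This is summable over dyadic $S$. The second event is that no two sources are critical at a common $s\ge t_0$.

**Timer rewards.** On the third event, in every timer unit, the first $\lceil\eta^{-1/2}\rceil$ rewards of $v_g$ and $z_g$ from $A_g$ and $B_g$ all equal one. It fails with probability $O(\eta^{1/2})$.

### B.2 The Rankings Become Orderly

There are four kinds of triplets:

- *Timer triplets* consist of a player in a timer unit and two of its upper arms.
- The *sweeper triplet* is $(q,O,c_1)$, with gap $\varepsilon/C_3$.
- The *exit triplets* are $(p_r,c_{r+1},O)$ for $1\le r\le N-2$, with gap $\varepsilon/C_2$.
- All others are *ordinary*. Their gaps are at least $\varepsilon/C_0$, where $C_0$ depends only on the profile.

Put $C_1=5N^3C_0^2$, and choose $C_2,C_3$ with
$$C_2^2\ge288(C_1+16),\qquad C_3^2\ge5(C_1+5NC_2^2).$$
Up to round $t$, at most $C_1\tau$ matchings have an ordinary blocking triplet, and at most $5NC_2^2\tau$ have an exit one. Call a matching *calm* if only timer triplets block it. All but $C_4\tau$ matchings are calm, where $C_4=C_1+5NC_2^2+5C_3^2$.

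**Lemma 10.** *A calm matching sends $q$ and $p^\star$ home. A matching that gives $c_1$ to $q$ and has no ordinary or exit blocking triplet is the* full sweep*, which gives $c_{r+1}$ to $p_r$ for all $r$.*

*Proof.* For each player of a timer unit who holds an upper arm, move that arm to the top of its true ranking. The rankings remain orderly, and a calm matching is stable for them. By Lemma 8(1) and player-optimality, $q$ holds $O$ or $c_1$. The latter would be blocked by the sweeper triplet. Hence $p_1$ holds its first choice $c_1$. The target can do no better than its home $c_2$, where only $p_1$ outranks it, so it holds $c_2$.

For the second claim, also move $c_1$ just above $O$ for $q$. The matching is stable for the resulting rankings. By Lemma 8(3), GS returns the full sweep. This is the worst stable matching for the arms, yet it gives every regular arm its first choice. It is therefore the only stable matching. □

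The sweeper is ranked first by both $O$ and $c_1$. So it holds $c_1$ only when eager, and it is not eager in a round with a calm matching. There is such a round in $[t/2,t)$, and (2) gives
$$N_{q,c_1}=C_3^2\tau+O(\tau^{2/3}).\tag{3}$$
By (1), the sweeper ranks $O$ and $c_1$ last.

By (3) and Lemma 10, at least $(\frac12-\frac15-o(1))C_3^2\tau\ge C_3^2\tau/4$ rounds in $(\sqrt t,t)$ are full sweeps. Let $s$ be the last one. In round $s$, each shelter index exceeds its mean by at most $5\varepsilon/C_3\le\varepsilon/C_2$.

For $1\le r\le N-2$, the arm $O$ prefers $p_r$ to its holder $p_{N-1}$. So in round $s$ the index $U_{p_r,O}$ is at most the shelter index of $p_r$. The lower bound in (1) gives $\frac16\sqrt{L(s)/N_{p_r,O}}\le2\varepsilon/C_2$. Since $L(s)\ge L(t)/2$, by round $t$ we have
$$N_{p_r,O}\ge C_2^2\tau/288\ge(C_1+16)\tau.$$
Thus each such player has held $O$ in at least $16\tau$ rounds with no ordinary blocking triplet.

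Consider such a round for $v_{g+1}$ in a row. The idle player who can close $A_{g+1}$ is at home, because only $v_{g+1}$ outranks it there. Since $(v_{g+1},A_{g+1},O)$ does not block, $z_g$ holds $A_{g+1}$. In a trap with $v_1$ at $O$, the same argument shows in turn that $z_0$ holds $A_1$, that $v_2$ holds $B_1$, and that $z_1$ holds $A_2$.

Every regular player has therefore observed its next arm, its shelter, and $O$ at least $16\tau$ times. By (1), these indices exceed their means by at most $\varepsilon/2$. All indices are at least their means. Hence the rankings are orderly for all $t\ge t_0$.

### B.3 Sources Are Eager One at a Time

Call a round *quiet* if $q$ receives $O$, no clock is eager, and no player $v_g$ of a unit outside the timer's row is eager.

If $q$ receives $O$ in a round that is not quiet, Lemmas 8(1) and 9 show that one of these eager players receives its trial arm. By (1), its trial count is then at most $4\lambda\tau$. Hence all but $O(L)$ rounds up to $t$ are quiet. By Lemma 8(1), the clocks, the target, the players of units outside the timer's row, and the players $v_1$ of traps have home counts $t-O(L)$. So (2) applies to those with trial arms.

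**Lures.** We verify the hypothesis of Lemma 8(2). Outside the timer's row, $v_g$ was not eager in a quiet round in $[t/2,t)$, so
$$N_{v_g,B_g}\ge\lambda_i^v\tau-O(\tau^{2/3}).\tag{4}$$
Its home and trial indices are thus below $3/4$, as is the target's home index. Their lure indices are at least $3/4$.

In a timer unit, $v_g$ has observed its lure $O(L)$ times. By (1), that index is at least $1-\eta+c$ for a constant $c>0$. In quiet rounds, $v_g$ holds whichever of $A_g,B_g$ has the higher index. In some quiet round $s\in[t/2,t)$ the held arm has count at least $t/7$, so both indices are at most $1+o(1)$. By (1), both counts $n$ then satisfy $\sqrt{L(s)/n}=O(\eta)+o(1)$. Both indices in round $t$ are therefore at most $1+O(\eta)+o(1)$. For small $\eta$, the lure ranks higher.

**Coincidences.** Suppose two sources are eager in round $t$, and that $t$ is the first such round after the latest quiet round $s$. Then $t-s=O(L)$. Lemma 8 applies to the intervening rounds, so neither source observes its trial arm before it first becomes eager.

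Until then, each of its two indices changes by $O(1/s)$ per round. Since their order reverses, they differed by $O(L/s)$ in round $s$. Both sources were therefore critical at $s$, which the second event excludes. After enlarging $t_0$, Lemma 8 describes every round $t\ge t_0$.

### B.4 The Counts

A clock now receives its trial arm only when eager, and it is not eager in quiet rounds. By (2), its number of ticks is
$$\tau+O(\tau^{2/3}).\tag{5}$$

Let $W_i$ count the writes to a row $i$ other than the timer's. The clock of a positive term writes exactly when its unit is read positively. The clock of a negative term writes at exactly its other ticks. Hence
$$W_i=\ell_i+(n_i^--b_i)\tau+O(\tau^{2/3}).\tag{6}$$

Fix a unit $g$ in this row. Since the last round in which $v_g$ was eager, or since $t_0$, it has received $B_g$ only through writes. By (5), writes accumulate at rate at most $\lambda_i^v$, up to an error $O(\tau^{2/3})$. Together with (2) and (4), this gives $N_{v_g,B_g}=\lambda_i^v\tau+O(\tau^{2/3})$.

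The player $v_g$ receives $B_g$ in exchanges and writes, while $z_g$ receives $A_g$ in exchanges and positive reads. Therefore
$$N_{z_g,A_g}=N_{v_g,B_g}-W_i+y_g+O(1).$$
Using (6) and $\lambda_i^v-\lambda_i^z=n_i^--b_i$, we obtain
$$\lambda_i^z\tau-N_{z_g,A_g}=\ell_i-y_g+O(\tau^{2/3}).$$
For large $C$, (2) shows that $z_g$ is eager when its copy is high and is not eager when its copy is low. Applied to switches, this shows that an enabled unit is read at every tick of its clock and a disabled unit at none. Now (5) gives (R1)–(R3).

**The timer.** Fix a timer unit and omit the subscript $g$. Let $y^-$ count its reads that are not positive. Let $J$ count rounds since $t_0$ in which $v$ holds $A$ and $z$ does not hold $B$. Put $Z=N_{v,B}-N_{v,A}+J$. This row has no writes, and checking the cases of Lemma 8 gives
$$N_{z,A}-N_{z,B}=Z+y-y^-+O(1).\tag{7}$$

For $t\le\eta^{-1/2}$, the observed rewards of these four pairs all equal one. So each player ranks its less observed arm among $A,B$ higher. The quantity $Z$ decreases only when both players are at home. Then $v$ is not eager, so $N_{v,B}\ge N_{v,A}$ and $Z\ge0$. Hence $Z\ge-O(1)$.

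A positive read requires the left side of (7) to be nonpositive. Thus $y\le y^-+O(1)$, and (5) gives $y\le\tau/2+O(\tau^{2/3})$.

Now let $t\ge\eta^{-3}$, which means $\tau\ge6\tau_*$. By (1), for small $\eta$,
$$N_{z,A}\le N_{v,B}+O(L)\le\frac{4L}{(100\eta)^2}+O(L)\le\frac{L}{(24\eta)^2},\qquad N_{z,B}\ge t/2.$$
Hence $U_{z,A}\ge1+2\eta$, whereas $U_{z,B}\le1-\eta+2\sqrt{2L/t}<1$. Every read is positive. This proves (R4) and part (1).

**Traps and the target.** The trial count of a trap's $v_1$ equals its output count up to $O(1)$. Exchanges in timer units occupy $O(L/\eta^2)$ rounds. In all other quiet rounds, Lemma 8(1) and (2) give part (2), with a constant that depends on $\eta$.

The target gains $1/4$ in each positive read of the first output copy. Otherwise it leaves home only when $q$ holds $c_1$. It then loses at most $2\varepsilon$, and it loses $\varepsilon$ in each of at least $C_3^2\tau/4$ full sweeps. With (3), this gives part (3). □

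## C PROOF OF PROPOSITION 6

We write the name of a gate for its count. Constants may depend on $C$ and the network, but not on $\tau_*$ or on the period. The term $O(e)$ is evaluated at the end of the interval under discussion.

Two consequences of Definition 5 are used repeatedly.

- **No overshoot.** On $[\alpha,\beta]$, we have $y(\beta)\le\max\{y(\alpha),\sup\ell\}+O(e)$. To see this, apply (R1) and (R3) after the last time the copy is not low.
- **Catching up.** Suppose a copy is enabled on $[\alpha,\beta]$ and $\ell\ge\phi-O(e)$ there, where $\phi$ is $1$-Lipschitz. Then $y(\beta)\ge\min\{\phi(\beta),\,y(\alpha)+\beta-\alpha\}-O(e)$. To see this, apply (R2) after the last time the copy is not high.

### C.1 Starting the Network

Let $\mathsf t$ be the timer. Define free gates $\mathsf s,\mathsf i$ by
$$\ell_{\mathsf s}=40(\tau-\mathsf t)-\tau,\qquad \ell_{\mathsf i}=\mathsf s-(1-2^{-n_0})\tau.$$
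Put $D=\ell_{\mathsf s}+\tau$ and $\tau_0=D(6\tau_*)/2$. By (R1) and (R4), $D\ge20\min\{\tau,\tau_*\}-O(e)$, so $\tau_0\ge9\tau_*$. Also $D=2\tau_0+O(e)$ after $6\tau_*$.

Thus $\ell_{\mathsf s}\ge\tau-O(e)$ before $\tau_0$, and $\ell_{\mathsf s}\le\tau_0+O(e)$ afterwards. Applying (R1) and the two consequences, first to $\mathsf s$ and then to $\mathsf i$, gives for all copies
$$\mathsf s=\min\{\tau,\tau_0\}+O(e),\qquad \mathsf i=2^{-n_0}\min\{\tau,\tau_0\}+O(e).\tag{8}$$

### C.2 The Oscillator

Take free gates $\omega_0=\omega,\omega_1,\omega_2$, with indices modulo three, and goals
$$\ell_{\omega_r}=65.5\,\tau-66\,\omega_{r-1}-64\,\omega_{r-2}\pm1000\,\mathsf s.$$
The sign is positive for $\omega_0,\omega_1$ and negative for $\omega_2$. By (8) and (R1), their deficits before $\tau_0$ are within $65.5\tau+O(e)$ of $\pm1000\tau$. So from a time $O(1)$ until $\tau_0$, all copies of $\omega_0,\omega_1$ are high and all copies of $\omega_2$ are low. At $\tau_0$ the absolute deficits lie in $[900\tau_0,1100\tau_0]$.

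Stage $1$ begins at $\tau_0$. In stage $r$, the copies of $\omega_r$ and $\omega_{r-1}$ are in one state, high or low, and those of $\omega_{r-2}$ are in the other. While these states persist, (R1)–(R3) show that the absolute deficits are linear up to $O(e)$, with slopes
$$-\tfrac32\ \text{ for }\omega_r,\qquad \tfrac12\ \text{ for }\omega_{r-1},\qquad \tfrac{129}2\ \text{ for }\omega_{r-2}.$$
So the stage ends with $\omega_r$ changing state, which produces the pattern of stage $r+1$.

We check that all copies change state at nearly the same time. Their common goal does not involve $\omega_r$. Each deficit therefore keeps moving in the same direction at speed at least $1/2$, up to $O(e)$, whatever its own count does. If the counts of the copies differ by at most $\sigma$ beforehand, all copies pass through zero within a window of length $2\sigma/3+O(e)$. We end the window when all have absolute deficit at least a large constant times $e$, so their new state persists. Afterwards their counts differ by at most $2\sigma+O(e)$.

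Between two windows of the same gate, these differences change by $O(e)$, while $e$ grows by a factor of more than $1000$ by the estimates below. By induction, the differences and window lengths are $O(e)$ with a uniform constant. During a window, the other two gates have absolute deficits of the order of the stage length, so they keep their states.

Let $\theta_r$ be the length of stage $r$. The slopes give $590\tau_0\le\theta_1\le740\tau_0$ and
$$\theta_{r+1}=43\theta_r+\theta_{r-1}/3+O(e),$$
where $\theta_0=0$, and for $r=1,2$ the initial deficit adds a term in $[0,740\tau_0]$. Hence $42\le\theta_{r+1}/\theta_r\le46$.

Let $\tau_r$ be the end of stage $3r$. Then
$$2^{19}\le\tau_1/\tau_0\le2^{21},\qquad 2^{16}\le\tau_{r+1}/\tau_r\le2^{17}\quad(r\ge1).$$
*Period* $k$ consists of the $+$ phase $[\tau_{2k},\tau_{2k+1}]$ and the $-$ phase $[\tau_{2k+1},\tau_{2k+2}]$. We extend the first $+$ phase back to time $1$. Outside windows of length $O(e)$, each phase enables its own mode and disables the other. In period $k$, each phase has length at least $2^{32k+18}\tau_0$, and
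$$e_k:=e(\tau_{2k+2})=O(2^{23k}\tau_0^{2/3}).\tag{9}$$

### C.3 Encoding the Machine

For each state $s$ of $\mathcal U$, let $\chi(s)$ be the counter that it tests. Introduce five *registers* $S_s,X_{1,s},X_{2,s},P_s,Q_s$. The configuration $(s,n_1,n_2)$ is encoded at scale $\xi>0$ by
$$S_s=\xi,\qquad X_{j,s}=2^{-n_j}\xi,\qquad P_s=(4X_{\chi(s),s}-3S_s)^+,\qquad Q_s=(3S_s-4X_{\chi(s),s})^+,$$
with the registers of all other states equal to zero. If the tested counter is zero, then $P_s=\xi$ and $Q_s=0$. Otherwise $P_s=0$ and $Q_s\ge\xi$.

Define a linear map $\Phi$ on register vectors as follows. For a transition $s\to s'$ with counter increments $\iota_1,\iota_2$, put $X'_j=2^{-\iota_j}X_{j,s}$. The transition contributes the forms
$$S_s,\qquad X'_1,\qquad X'_2,\qquad 4X'_{\chi(s')}-3S_s,\qquad 3S_s-4X'_{\chi(s')}$$
to the five registers of $s'$. From each form, subtract $20Q_s$ if this is the zero transition, and $20P_s$ otherwise. A state $s$ with no transition to $s'$ contributes $-20S_s$ to each register of $s'$. Sum the contributions and multiply by $G=2^{30}$.

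The matrix $\Phi$ is integral. The five forms are at most $11\xi$ in absolute value. Hence $V\mapsto(\Phi V)^+$ sends an encoding at scale $\xi$ to the encoding of the next configuration at scale $G\xi$.

### C.4 Iterating the Encoding

The *follower* $\bar{\mathsf g}$ of a gate $\mathsf g$ is a gate of mode $-$ with goal $\mathsf g$. Give $\mathsf s$ and $\mathsf i$ followers. For each register $\nu$, take gates $\mathsf a_\nu,\mathsf b_\nu$ of mode $+$ and their followers, and set
$$V_\nu=\bar{\mathsf a}_\nu-\bar{\mathsf b}_\nu,\qquad \ell_{\mathsf a_\nu}=\bar{\mathsf a}_\nu+(\Phi V)_\nu+Y_\nu,\qquad \ell_{\mathsf b_\nu}=\bar{\mathsf a}_\nu.$$

The vector $Y$ loads the input. It vanishes outside the initial state. There its entries are $S=X_2=\mathsf s-\bar{\mathsf s}$, $X_1=\mathsf i-\bar{\mathsf i}$, and the linear forms whose positive parts define $P$ and $Q$. By (8), each entry of $Y$ is a constant times $\min\{\tau,\tau_0\}$ in the first $+$ phase, up to $O(e)$. The followers catch up in the first $-$ phase, and $Y=O(e)$ afterwards.

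It follows from no overshoot and catching up that the vector $V^0$ at the end of period $0$ encodes the initial configuration at scale $\tau_0$, up to $O(e_0)$.

In every later phase, the goals of the enabled register gates are constant up to $O(e)$. Each copy therefore ends at the maximum of its old count and its goal, up to $O(e)$, provided that the required increase is shorter than the phase. This proviso always holds for followers, because each phase is much longer than all the time before it.

The maximum is $1$-Lipschitz, and copies share their goal. So the differences between copies grow by only $O(e)$ per phase. The same holds for violations of $\bar{\mathsf b}_\nu\le\mathsf b_\nu\le\bar{\mathsf a}_\nu\le\mathsf a_\nu$, which the exact updates preserve. Since $e$ grows geometrically, these errors sum to $O(e_k)$ with a uniform constant.

The $+$ phase of period $k\ge1$ thus sets $\mathsf a_\nu$ to $\bar{\mathsf a}_\nu+(\Phi V^{k-1})_\nu^+$ and $\mathsf b_\nu$ to $\bar{\mathsf a}_\nu$, up to $O(e_k)$. The $-$ phase copies both values. Hence
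$$V^k=(\Phi V^{k-1})^++O(e_k).\tag{10}$$

We show by induction that $V^k$ encodes the configuration after $k$ steps at scale $G^k\tau_0$, in the following sense. The active registers $S,X_1,X_2$ have relative error at most $1/100$. The active $P,Q$ satisfy their defining formulas up to $O(e_k)$. All other registers are $O(e_k)$.

Given this for $k-1$, the required increases are at most $4G^k\tau_0$. This is shorter than the phase, so (10) holds. Every register that should vanish has a negative entry in $\Phi V^{k-1}$, so it carries only the new error in (10). Each active $S,X_1,X_2$ is the correct multiple of its predecessor plus $O(e_k)$, and the formulas for $P,Q$ hold up to $O(e_k)$.

The ideal values of $S,X_1,X_2$ are at least $2^{29k-n_0}\tau_0$. By (9), their total relative error is at most
$$\sum_{k\ge0}O\!\left(\frac{2^{23k}\tau_0^{2/3}}{2^{29k-n_0}\tau_0}\right)=O(2^{n_0}\tau_0^{-1/3}).$$
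This is below $1/100$ for large $\tau_*$, which completes the induction.

### C.5 The Outputs

For each coordinate $i$, put
$$\Theta=\sum_s\pm V_{S_s}-3(\mathsf s-\bar{\mathsf s}),$$
where the sign is positive exactly when the label of $s$ has $i$-th coordinate $0$. Take gates $\mathsf h_1,\mathsf h_2$ of mode $+$, with followers, and goals
$$\ell_{\mathsf h_1}=\bar{\mathsf h}_1+2(\mathsf h_2-\bar{\mathsf h}_2)+\Theta,\qquad \ell_{\mathsf h_2}=\bar{\mathsf h}_2+2(\mathsf h_1-\bar{\mathsf h}_1)+\Theta.$$
The output gate is $\mathsf h_1$.

In the first $+$ phase, the deficits are at most $-\tau+O(e)$ until $\tau_0$. So the counts stay $O(1)$, and the copies remain low for the rest of the phase.

At the start of the $+$ phase of period $k\ge1$, the followers have caught up, and all deficits are $\Theta+O(e_k)$. Moreover, $|\Theta|\ge G^{k-1}\tau_0/2$, which dominates $O(e_k)$ by (9). Its sign is given by the label after $k-1$ steps.

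If $\Theta<0$, all copies stay low and no count moves. If $\Theta>0$, all copies start high. As long as they remain high, their deficits equal $\Theta+(\tau-\tau_{2k})+O(e_k)$, so they remain high throughout the phase. Each count then rises at unit speed, up to $O(e)$. Summing the errors over the periods proves the proposition. □

## D PROOFS OF THEOREMS 1 AND 3

Build the market of Section 6 from the network of Proposition 6. Given the program, compute $n_0$. Choose $\varepsilon\le1/(2H)$ with $3\varepsilon C_3^2\le2^{-22}$, and decrease $\delta$ so that $\delta\le\varepsilon/(4C_4)$.

Proposition 7 gives $C$ independently of $\eta$. We can therefore choose $\eta$ so small that $\tau_*$ meets the requirement of Proposition 6. Work on the event of Proposition 7.

**Selection.** Let $y$ be the $i$-th output count, and consider the $-$ phase of period $k\ge1$. If the label after $k-1$ steps has $i$-th coordinate $0$, then $y\ge\tau_{2k+1}/2\ge2^{-18}\tau$. If that coordinate is $1$, then $y\le\tau_{2k-1}+O(\tau^{2/3})\le2^{-31}\tau$.

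If the coordinate is unchanged at the next step, then $y\ge2^{-19}\tau$ or $y\le2^{-31}\tau$, respectively, also holds throughout the next $+$ phase.

For each printed symbol, take the periods that correspond to its block of labels. Let $I_j$ run from the first of their $-$ phases through the last. Proposition 7(2) gives both assertions of Theorem 1. A phase multiplies $\log t$ by at least $2^{16}$, so $I_j$ contains an interval $[s,s^2]$.

**Regret.** Let $\widehat R(T)$ be the target's realized regret. By Lemma 10, its home is its only stable arm.

If the first coordinate is eventually $0$, the first output count is eventually at least $2^{-19}\tau$. Proposition 7(3) gives
$$\limsup\widehat R/\tau\le-2^{-21}+2^{-22}\le-\varepsilon.$$
If the coordinate is eventually $1$, the count is $o(\tau)$, and $\liminf\widehat R/\tau\ge\varepsilon$.

It remains to control the failure event. Let $F$ be the total number of rounds in which some index violates $\mu_{p,a}\le U_{p,a}\le\mu_{p,a}+2\sqrt{L/N_{p,a}}$. Hoeffding's inequality and a union bound give $\mathbb EF\le\sum_t2N^2t^{-2}<\infty$.

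On every sample path, the triplet count of Appendix B.1 shows that at most $C_4\tau+N^3+F$ matchings up to $T$ are not calm. By Lemma 10, this also bounds $|\widehat R(T)|$. Fatou's lemma therefore applies in both directions. In the second case it gives
$$\liminf_{T\to\infty}\frac{R_{p^\star}(T)}{\tau(T)}\ge(1-\delta)\varepsilon-\delta C_4\ge\frac\varepsilon2.$$
In the first case it gives $\limsup R_{p^\star}(T)/\tau(T)\le-\varepsilon/2$. Since $\tau(T)=\frac32\varepsilon^{-2}\log T$ and $3/(4\varepsilon)>H$, Theorem 3 follows. □
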